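# A Short Proof of the Regional Output-Feedback Guarantee for Koopman–Galerkin Lifting

Claude

*Autonomous unpublished manuscript*

**Abstract—** We give a short, self-contained proof of the regional closed-loop theorem of Kürkçü, Phan, Zecevic, and Khanbaghi. The setting is a locally Lipschitz plant on a compact operating region, a linear actuator with $C_pB_p=0$, a $C^1$ lifting that retains the state, bounded exogenous signals, and a linear controller that internally stabilizes the lifted model. If a trajectory starts in the interior of the region and any of three containment tests holds, then it is forward complete, stays in the region, and obeys explicit state and tracking bounds. The original proof uses a Galerkin construction and the Riccati form of the strict bounded-real lemma. We replace these by the chain rule and one linear Lyapunov equation. All three tests and all constants are recovered. The proof applies whether or not the model is a Galerkin projection, and it needs no bound on the closed-loop $\mathcal H_\infty$ norm.

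**Index Terms—** Invariant ellipsoids, Koopman lifting, Lyapunov equation, output feedback, ultimate boundedness.

## I. Introduction

The error of a linear model of a nonlinear plant can usually be bounded only on some operating region. A closed-loop guarantee must therefore show that the controller keeps the state where the bound is valid.

Kürkçü, Phan, Zecevic, and Khanbaghi obtain such a guarantee for Koopman–Galerkin models under $\mathcal H_\infty$ output feedback [1, Thm. 4.7]. Their proof passes through nine preliminary results. These build an exact lifted model by orthogonal projection, and then obtain a storage function from the stabilizing solution of an algebraic Riccati equation. The existence of that solution is imported from the strict bounded-real lemma [2, Ch. 12].

Neither construction is needed for the guarantee. The argument uses the boundedness of the residual, but never its orthogonality. The Riccati equation serves to keep the performance output in the dissipation inequality, but that term is discarded before any state bound is derived. The inequality that remains is *linear* in the inverse of the storage matrix, and an explicit integral solves it.

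This note makes three contributions.

(i) We derive the lifted model, with arbitrary coefficients in its non-actuator rows, from one application of the chain rule. The Galerkin decomposition [1, Thm. 3.6] is a special case.

(ii) We describe the storage matrices needed for the guarantee by one linear Lyapunov equation with a positive semidefinite free term. Its solutions include the inverse of every storage matrix admitted in [1], so no constant is lost.

(iii) We prove the pre-exit bounds and the regional theorem [1, Thms. 4.6 and 4.7] together, under the plant, lifting, and containment hypotheses of [1]. The controller is only required to stabilize the lifted model internally.

*Relation to prior work.* The theorem and its three tests are due to [1], and we know of no other proof. The individual tools below are known; what we add is the reduction of the theorem to them. Actuator augmentation comes from control-coherent Koopman modeling [3]. Balim et al. [4] define the residual of an arbitrary discrete-time lifted model by subtraction, and also use a linear state readout. The Lyapunov equation belongs to the classical theory of invariant ellipsoids [5]–[7]. The final comparison and continuation steps are standard, and are the same as in [1].

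Sections II and III give the setting and the lifted model. Section IV proves the theorem, and Section V compares the two storage conditions on a scalar example. The Appendix, which the main proof does not use, proves the performance inequality [1, Thm. 4.4] by Willems' available-storage argument [8], [9]. No result of [1] is assumed anywhere.

## II. Preliminaries

We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|$ for the induced matrix norm, and $\mathbb B$ for a closed Euclidean unit ball.

Let $X\subset\mathbb R^n$ and $U\subset\mathbb R^m$ be open, and let $f:X\times U\to\mathbb R^n$ and $h:X\to\mathbb R^{n_y}$ be continuous. The plant and actuator are

$$
\dot x=f(x,u),\quad y=h(x),\qquad \dot p=A_pp+B_pu_a+\delta_p,\quad u=C_pp, \tag{1}
$$

where $p\in\mathbb R^\ell$, $u_a$ is the command, and $\delta_p$ is the actuator defect. Throughout,

$$
C_pB_p=0. \tag{2}
$$

Put $\xi=\operatorname{col}(p,x)$. The operating region is a compact set $\Omega\subset\mathbb R^{\ell+n}$ on which $(x,C_pp)\in X\times U$. Trajectories are locally absolutely continuous and satisfy their equations almost everywhere.

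We use the standard continuation theorem [10, App. C] in the following form. Let $f_0$ be locally Lipschitz on an open set $\mathcal D$, and let $d$ be measurable and essentially bounded on $[0,\infty)$. Then $\dot s=f_0(s)+d(t)$, $s(0)\in\mathcal D$, has a unique maximal solution $s:[0,\tau)\to\mathcal D$. If this solution stays in a compact subset of $\mathcal D$, then $\tau=\infty$.

## III. Control-Coherent Lifting with an Additive Residual

Fix $\Psi\in C^1(X\times U,\mathbb R^N)$ and define

$$
Z(\xi)=\operatorname{col}(p,\Psi),\qquad J(\xi)=(D_u\Psi)C_p,\qquad g(\xi)=(D_x\Psi)f+J(\xi)A_pp,
$$

with $f$, $\Psi$, and its derivatives evaluated at $(x,C_pp)$. Choose **any** matrices $L\in\mathbb R^{N\times(\ell+N)}$ and $C_y\in\mathbb R^{n_y\times(\ell+N)}$, and set

$$
A=\begin{bmatrix}[\,A_p\ \ 0\,]\\ L\end{bmatrix},\qquad
B=\begin{bmatrix}B_p\\0\end{bmatrix},\qquad
\rho=g-LZ,\qquad v=h-C_yZ. \tag{3}
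$$

The functions $\rho$, $v$, and $J$ are continuous, hence bounded on $\Omega$.

**Lemma 3.1.** *Let $\zeta(t)=Z(\xi(t))$. At every time at which (1) holds and $\xi\in\Omega$,*

$$
\dot\zeta=A\zeta+Bu_a+\operatorname{col}\bigl(\delta_p,\ \rho(\xi)+J(\xi)\delta_p\bigr),\qquad y=C_y\zeta+v(\xi). \tag{4}
$$

*Proof.* By (2), $\dot u=C_p(A_pp+\delta_p)$. Hence $\frac{d}{dt}\Psi(x,u)=g+J\delta_p=L\zeta+\rho+J\delta_p$. The other rows are the actuator equation and the definition of $v$. ∎

We say that the lifting *retains the state* if, for some matrix $H$,

$$
\xi=HZ(\xi)\qquad(\xi\in\Omega). \tag{5}
$$

We now check that the model of [1] is of this kind. It starts from functions $\psi_k\in C^1(X\times U,\mathbb R)$ and a finite Borel measure $\mu$ with support $\Omega$. The coordinates $p_i$ are assumed linearly independent on $\Omega$. From the list

$$
p_1,\dots,p_\ell,\ \psi_1(x,C_pp),\ \psi_2(x,C_pp),\ \dots
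$$

one deletes every member that lies in the span of its predecessors in $L^2(\mu)$. The first $N$ surviving lifts $\psi_{j_1},\dots,\psi_{j_N}$ are orthonormalized to give $\Psi$. Finally, $\operatorname{col}(A_pp,g)$, $h$, and $\xi$ are projected orthogonally onto the span of the components of $Z$. The coefficient matrices of these projections are denoted $A_N$, $C_{y,N}$, and $H_{\xi,N}$.

**Proposition 3.2.** *The matrix $A_N$ has the form (3). If a nonzero multiple of each $x_i$ occurs among $\psi_1,\dots,\psi_{j_N}$, then (5) holds with $H=H_{\xi,N}$.*

*Proof.* By the deletion rule, the components of $Z$ are independent and span the list up to $\psi_{j_N}$. A projection fixes its range, so the first $\ell$ rows of $A_N$ are $[\,A_p\ \ 0\,]$. Under the stated condition it also fixes $\xi$, so $\xi=H_{\xi,N}Z$ holds $\mu$-almost everywhere. Both sides are continuous and $\mu$ has full support, so they agree on $\Omega$. ∎

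For $A=A_N$, the function $\rho$ is the closure residual of [1], and (3)–(4) give [1, Thm. 3.6].

## IV. Output Feedback and Original-State Bounds

### A. The interconnection

A proper finite-dimensional LTI controller with state $x_K$ produces $u_a$ from the tracking error $e=r-y$. Stable proper LTI weighting filters with state $x_W$ produce a performance output $z$ from $(e,u_a,y)$. They do not feed back.

Let $r$ and $\delta_p$ be measurable, with $|r|\le\bar r$ and $|\delta_p|\le\delta$ almost everywhere. Fix $\sigma_r>0$, put $M_p=\delta I$, and choose matrices $M_c,M_v$ such that

$$
\rho(\xi)+J(\xi)d\in M_c\mathbb B,\qquad v(\xi)\in M_v\mathbb B\qquad(\xi\in\Omega,\ |d|\le\delta). \tag{6}
$$

By compactness, multiples of the identity will do. While $\xi\in\Omega$, define the measurable signals

$$
w_r=r/\sigma_r,\quad w_p=M_p^\dagger\delta_p,\quad w_c=M_c^\dagger(\rho+J\delta_p),\quad w_v=M_v^\dagger v,
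$$

where $\dagger$ denotes the pseudoinverse. Omit any channel with $M_j=0$, and stack the others into $w$. The pseudoinverse selects the preimage of least norm. Thus, almost everywhere,

$$
|w_j|\le b_j,\qquad |w|\le\bar m_w:=\Bigl(\sum_jb_j^2\Bigr)^{1/2}, \tag{7}
$$

where $b_r=\bar r/\sigma_r$ and $b_j=1$ for the other retained channels.

The residual terms in (4) equal $\operatorname{col}(M_pw_p,M_cw_c)$ and $M_vw_v$. Append the controller and filter equations, and put $\chi=\operatorname{col}(\zeta,x_W,x_K)$. This gives constant matrices such that, almost everywhere while $\xi\in\Omega$,

$$
\dot\chi=A_{\rm cl}\chi+B_{\rm cl}w,\qquad z=C_{\rm cl}\chi+D_{\rm cl}w,\qquad e=C_e\chi+D_ew. \tag{8}
$$

**Assumption 4.1.** *The maps $f$ and $h$ are locally Lipschitz, (5) holds, $A_{\rm cl}$ is Hurwitz, and $\xi(0)\in\operatorname{int}\Omega$.*

By (5), $\xi=C_\xi\chi$ with $C_\xi=[\,H\ \ 0\ \ 0\,]$. The nonlinear closed loop, with state $(\xi,x_W,x_K)$, has the form required by the continuation theorem on

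$$
\mathcal D=\operatorname{int}\Omega\times\mathbb R^{\dim x_W+\dim x_K}.
$$

Let $[0,\tau)$ be its maximal interval of existence in $\mathcal D$. By uniqueness, $\tau$ is the first exit time of [1]. Thus $\tau=\infty$ expresses both forward completeness and containment.

### B. Closed-loop analysis

Let $P=P^\top\succ0$ and $a,\gamma>0$. We call $(P,a,\gamma)$ a *certificate* if

$$
2\chi^\top P(A_{\rm cl}\chi+B_{\rm cl}w)+a\,\chi^\top P\chi\le\gamma^2|w|^2\qquad\text{for all vectors }\chi,w. \tag{9}
$$

**Lemma 4.2.** *Put $F=A_{\rm cl}+\frac a2I$. The triple $(P,a,\gamma)$ is a certificate if and only if $S=P^{-1}$ satisfies*

$$
FS+SF^\top+\gamma^{-2}B_{\rm cl}B_{\rm cl}^\top+Y=0 \tag{10}
$$

*for some $Y\succeq0$. If $A_{\rm cl}$ is Hurwitz, a certificate exists for every $\gamma>0$.*

*Proof.* Define $Y$ by (10) and substitute $\chi=S\theta$ in (9). The left side minus the right side becomes

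$$
-\theta^\top Y\theta-\bigl|\gamma w-\gamma^{-1}B_{\rm cl}^\top\theta\bigr|^2 .
$$

This is nonpositive for all $\theta,w$ exactly when $Y\succeq0$. For existence, take $a>0$ so small that $F$ is Hurwitz. Then

$$
S=\int_0^\infty e^{Ft}\bigl(\gamma^{-2}B_{\rm cl}B_{\rm cl}^\top+I\bigr)e^{F^\top t}\,dt\succ0
$$

solves (10) with $Y=I$, as is seen by integrating the derivative of the integrand. ∎

### C. Original-state bounds

Given a certificate, put $V(t)=\chi(t)^\top P\chi(t)$ and $m_w=\operatorname*{ess\,sup}_{[0,\tau)}|w|\le\bar m_w$. Define

$$
\kappa_\xi=\|C_\xi P^{-1/2}\|,\qquad \kappa_e=\|C_eP^{-1/2}\|,
$$

$$
\Lambda(t)=e^{-at}V(0)+(1-e^{-at})\frac{\gamma^2m_w^2}{a},
$$

$$
c=\max\Bigl\{V(0),\frac{\gamma^2\bar m_w^2}{a}\Bigr\},\qquad \mathcal E=\{C_\xi\chi:\chi^\top P\chi\le c\}.
$$

The containment tests of [1] are the following.

*(i) Storage ellipsoid.* The test is $\mathcal E\subset\operatorname{int}\Omega$.

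*(ii) Auxiliary ellipsoid.* Since the filters do not feed back, $\chi_f=\operatorname{col}(\zeta,x_K)$ obeys a subsystem $\dot\chi_f=A_f\chi_f+B_fw$ of (8). Its readout is $\xi=H_f\chi_f$ with $H_f=[\,H\ \ 0\,]$. Let $P_f\succ0$ and $\alpha,\beta_j>0$ satisfy

$$
\begin{bmatrix}A_f^\top P_f+P_fA_f+\alpha P_f&P_fB_f\\ B_f^\top P_f&-\operatorname{diag}_j(\beta_jI)\end{bmatrix}\preceq0, \tag{11}
$$

with one block $\beta_jI$ for each channel. Put $V_f=\chi_f^\top P_f\chi_f$ and $c_f=\max\{V_f(0),\alpha^{-1}\sum_j\beta_jb_j^2\}$. The test is

$$
\mathcal E_f:=\{H_f\eta:\eta^\top P_f\eta\le c_f\}\subset\operatorname{int}\Omega .
$$

*(iii) Convolution bounds.* Let $\Omega=\{\xi:|\xi_i|\le\omega_i\text{ for all }i\}$. Suppose that on $[0,\tau)$ the trajectory has a realization

$$
\xi=H_a\eta,\qquad \dot\eta=A_a\eta+G_0r+\sum_{j=1}^{k}G_j\nu_j,\qquad |\nu_j|\le\bar\nu_j,
$$

with $A_a$ Hurwitz. Let $K_i(t)$ be row $i$ of $H_ae^{A_at}$, and let $q_i\ge\sup_{t\ge0}\bigl|\int_0^tK_i(t-s)G_0r(s)\,ds\bigr|$. The test is that, for every $i$,

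$$
d_i:=\sup_{t\ge0}|K_i(t)\eta(0)|+q_i+\sum_{j=1}^k\bar\nu_j\int_0^\infty|K_i(t)G_j|\,dt<\omega_i .
$$

**Theorem 4.3.** *In the setting of Section IV-A, let Assumption 4.1 hold. Then a certificate exists for every $\gamma>0$, and every certificate $(P,a,\gamma)$ has the following properties.*

*(a) On $[0,\tau)$, one has $V\le\Lambda$ and*

$$
|\xi(t)|\le\kappa_\xi\sqrt{\Lambda(t)},\qquad |r(t)-h(x(t))|\le\kappa_e\sqrt{\Lambda(t)}+\|D_e\|m_w. \tag{12}
$$

*The state bound holds everywhere, and the tracking bound almost everywhere.*

*(b) If one of the tests (i)–(iii) holds, then $\tau=\infty$ and $\xi(t)\in\mathcal E\cap\operatorname{int}\Omega$ for all $t\ge0$. The bounds (12) then hold on $[0,\infty)$, and*

$$
\limsup_{t\to\infty}|\xi(t)|\le\frac{\kappa_\xi\gamma}{\sqrt a}\,\bar m_w,\qquad
\operatorname*{ess\,limsup}_{t\to\infty}|r(t)-h(x(t))|\le\Bigl(\frac{\kappa_e\gamma}{\sqrt a}+\|D_e\|\Bigr)\bar m_w. \tag{13}
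$$

*Proof.* Existence is Lemma 4.2. Suppose $W$ is locally absolutely continuous and $\dot W\le-\lambda W+b$ almost everywhere, with constants $\lambda>0$ and $b$. Then $e^{\lambda t}(W-b/\lambda)$ is nonincreasing, so

$$
W(t)\le e^{-\lambda t}W(0)+(1-e^{-\lambda t})\,b/\lambda\le\max\{W(0),b/\lambda\}. \tag{14}
$$

(a) Since $Z$ is $C^1$, the function $\chi$ is locally absolutely continuous. By (8) and (9), $\dot V\le-aV+\gamma^2m_w^2$, so (14) gives $V\le\Lambda\le c$. Now (12) follows from $|C\chi|\le\|CP^{-1/2}\|\sqrt V$ with $C=C_\xi$ and $C=C_e$.

(b) The inequality $V\le c$ bounds $(x_W,x_K)$ and gives $\xi\in\mathcal E$ on $[0,\tau)$. Each test confines $\xi$ to a compact subset of $\operatorname{int}\Omega$:

- Under (i), the set is $\mathcal E$.
- Under (ii), it is $\mathcal E_f$. Indeed, (7) and (11) give $\dot V_f\le-\alpha V_f+\sum_j\beta_jb_j^2$, so $V_f\le c_f$ by (14).
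- Under (iii), it is the box $\{|\xi_i|\le d_i\}$. This follows from the triangle inequality applied to $\xi_i(t)=K_i(t)\eta(0)+\int_0^tK_i(t-s)\bigl(G_0r+\sum_jG_j\nu_j\bigr)(s)\,ds$.

The closed-loop state therefore stays in a compact subset of $\mathcal D$, and $\tau=\infty$. Letting $t\to\infty$ in (12) gives (13). ∎

Consider a class of initial states and signals for which a test holds and $V(0)$ is bounded. Replacing $V(0)$ by its supremum and $m_w$ by $\bar m_w$ makes (12) uniform over the class. This gives uniform ultimate boundedness.

**Corollary 4.4.** *Theorems 4.6 and 4.7 of [1] hold, with the same constants, for every storage matrix admitted there.*

*Proof.* Proposition 3.2 puts the Galerkin model in the form (3) and gives (5). The scalar channel scales of [1] are the smallest nonnegative multiples of the identity satisfying (6). Its shaped enclosures are other choices of $M_c$. Its controller is internally stabilizing, so $A_{\rm cl}$ is Hurwitz. The remaining hypotheses are the same.

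The storage matrices of [1] satisfy, for some $\varepsilon>0$, a dissipation inequality for the linear system (8). In pointwise form it reads

$$
2\chi^\top P(A_{\rm cl}\chi+B_{\rm cl}w)+|C_{\rm cl}\chi+D_{\rm cl}w|^2+\varepsilon|\chi|^2\le\gamma^2|w|^2\qquad\text{for all }\chi,w. \tag{15}
$$

The decay rate used there is $a=\varepsilon/\lambda_{\max}(P)$. Since $a\chi^\top P\chi\le\varepsilon|\chi|^2$, the triple $(P,a,\gamma)$ is a certificate. For this triple, parts (a) and (b) of Theorem 4.3 are the two stated theorems.

Finally, [1] allows (15) to be imposed after a linear change of coordinates. Transforming $P$ back, with $a$ and $\gamma$ fixed, preserves (9), $V$, $\kappa_\xi$, $\kappa_e$, and $\mathcal E$. ∎

## V. Example

A scalar system shows that the simpler condition (9) can also give a better linear estimate than (15). Consider

$$
\dot\chi=-\chi+w,\qquad z=\chi,\qquad |w|\le1,
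$$

whose $\mathcal H_\infty$ norm is $1$. For $\gamma>1$, condition (15) is equivalent to $\varepsilon\le2P-P^2/\gamma^2-1$, which forces $\varepsilon\le\gamma^2-1$. With $a=\varepsilon/P$, the resulting ultimate bound on $|\chi|$ is

$$
\frac{\gamma}{\sqrt{aP}}=\frac{\gamma}{\sqrt\varepsilon}\ge\frac{\gamma}{\sqrt{\gamma^2-1}} .
$$

This exceeds $1$ and diverges as $\gamma\downarrow1$.

Equation (10) with $a=1$ and $Y=0$ gives $P=\gamma^2$. The ultimate bound is then $1$ for every $\gamma>0$, and the input $w\equiv1$ attains it.

## VI. Conclusion

The regional guarantee of [1] follows from the chain rule, a linear Lyapunov equation, and the usual comparison and continuation argument. Galerkin projection remains a useful way to make the residual small, and $\mathcal H_\infty$ synthesis a useful way to find a controller. Theorem 4.3 is independent of both choices. In particular, it applies directly when $L$ is computed by quadrature, provided (6) is verified for that $L$.

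As in [1], a stabilizing controller and a successful containment test are hypotheses. We have not revisited the approximation estimates or the numerical study of that paper, which do not enter the theorem.

## Appendix: The Performance Inequality

For completeness, we prove that (15) is solvable at every level above the $\mathcal H_\infty$ norm, which is [1, Thm. 4.4]. We add a small state penalty, as in [1], and then take the available storage of Willems [8]. See [9] for an operator treatment of this construction.

**Proposition A.1.** *Let $A_{\rm cl}$ be Hurwitz, and let $T$ be the transfer matrix from $w$ to $z$ in (8). For every $\gamma>\|T\|_\infty$ there are $P=P^\top\succ0$ and $\varepsilon>0$ satisfying (15).*

*Proof.* Since $e^{A_{\rm cl}t}$ decays exponentially, the response $(\chi,z)\in L^2(0,\infty)$ of the linear system (8) depends linearly and boundedly on the initial state $\chi_0$ and the input $w\in L^2(0,\infty)$. For $\chi_0=0$, we have $\|\chi\|_{L^2}\le k_0\|w\|_{L^2}$ for some $k_0$, and $\|z\|_{L^2}\le\|T\|_\infty\|w\|_{L^2}$ by Plancherel's theorem.

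Choose $\varepsilon>0$ with $\varepsilon_0:=\gamma^2-\|T\|_\infty^2-\varepsilon k_0^2>0$, and expand

$$
\mathcal Q(\chi_0,w):=\|z\|_{L^2}^2+\varepsilon\|\chi\|_{L^2}^2-\gamma^2\|w\|_{L^2}^2=\mathcal Q(\chi_0,0)+2\langle \mathcal G\chi_0,w\rangle-\langle w,\mathcal Rw\rangle .
$$

Here $\mathcal G$ and $\mathcal R$ are bounded linear operators, and $\mathcal R=\mathcal R^*\succeq\varepsilon_0I$ is invertible. The maximum over $w$ is therefore attained at $\mathcal R^{-1}\mathcal G\chi_0$. Its value is a quadratic form,

$$
\chi_0^\top P\chi_0:=\mathcal Q(\chi_0,0)+\langle \mathcal G\chi_0,\mathcal R^{-1}\mathcal G\chi_0\rangle .
$$

We have $P\succ0$, because $\mathcal Q(\chi_0,0)\ge\varepsilon\int_0^\infty|e^{A_{\rm cl}t}\chi_0|^2dt>0$ for $\chi_0\ne0$.

Now apply a constant input $w_0$ on $[0,t]$, followed by the maximizing input for the state $\chi(t)$. This input cannot exceed the maximum for $\chi_0$, so

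$$
\int_0^t\bigl(|z|^2+\varepsilon|\chi|^2-\gamma^2|w_0|^2\bigr)ds+\chi(t)^\top P\chi(t)-\chi_0^\top P\chi_0\le0 .
$$

Dividing by $t$ and letting $t\downarrow0$ gives (15) at the arbitrary point $(\chi_0,w_0)$. ∎
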